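# Quasiaffine sandwich theorems in Hilbert geometry, and a local sandwich theorem for quasiconvex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic space has no nonconstant affine functions. We prove that the sandwich theorem nevertheless holds there, and in every Hilbert geometry, with quasiaffine functions in their place. If $f$ and $g$ are lower semicontinuous and convex along straight geodesics, and $f\ge -g$, then an extended-real-valued quasiaffine function lies between $f$ and $-g$. It can be taken locally Lipschitz when $f+g$ attains a finite minimum at a continuity point of $f$. We deduce a Fenchel duality theorem and a characterization of constant curvature among Hadamard manifolds of dimension at least three. We also prove a local sandwich theorem for arbitrary quasiconvex functions with Lipschitz derivatives near a noncritical point, and show that Hölder derivatives do not suffice.

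## 1. Introduction

The sandwich theorem of convex analysis places an affine function between $f$ and $-g$ whenever $f$ and $g$ are convex, $f\ge -g$, and a qualification condition holds. It is a form of both the Hahn–Banach theorem and Fenchel duality. For quasiconvex functions one asks instead for a quasiaffine function, that is, one which is monotone on every segment. On an interval this problem was solved by Förg-Rob, Nikodem and Páles [6]. On a locally convex space, Suzuki and Kuroiwa [15] obtained a quasiaffine sandwich under regularity assumptions and the condition

$$0\notin \operatorname{co}\{x-y\mid f(x)+g(y)<0\}. \tag{1}$$

Their function depends on a single linear functional, so its level hyperplanes are parallel.

On a bounded domain, level hyperplanes can turn without crossing. We use this freedom to dispense with (1) in two situations where parallel hyperplanes are not enough.

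The first is global. In hyperbolic space every geodesically affine function is constant, and several theories of conjugation have been built on substitutes for affine functions [1, 2, 3, 8, 13]. These substitutes have curved level sets. We show that lower semicontinuous geodesically convex functions with $f\ge -g$ can always be separated by a function which is monotone along every geodesic. No qualification condition is needed if infinite values are allowed. The proof works for the Hilbert metric of any bounded open convex set in a normed space.

The second is local. Let $f\ge -g$ be quasiconvex functions with $M$-Lipschitz derivatives, and let $f'(x_0)\ne0$. We show that a Lipschitz quasiaffine sandwich exists on a ball about $x_0$. If the domain is large enough, the radius is an absolute constant times $\|f'(x_0)\|/M$.

Section 2 fixes the notation, and Section 3 proves the sandwich theorems. Section 4 applies them to duality and to curvature. Section 5 compares them with earlier results and tests their hypotheses on examples.

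## 2. Preliminaries

Let $X$ be a real normed space of dimension at least two, with dual $X^*$, and let $\overline{\mathbb R}=[-\infty,\infty]$. Let $C\subset X$ be convex. A *hemispace* of $C$ is a convex subset whose complement in $C$ is convex.

A function $K:C\to\overline{\mathbb R}$ is *quasiconvex* if $K(z)\le\max\{K(x),K(y)\}$ for $z\in[x,y]$. It is *quasiaffine* if $K$ and $-K$ are quasiconvex, or equivalently if $\{K\le t\}$ is a hemispace for every real $t$. The space $\overline{\mathbb R}^C$ is compact under pointwise convergence, and the quasiaffine functions form a closed subset of it.

We use two classical separation results.

**Proposition 1.**

(i) [9, 16] *If $A,B\subset C$ are disjoint and convex, then some hemispace of $C$ contains $A$ and misses $B$.*

(ii) [17] *Let $F$ be a real continuous convex function on an open convex subset of a normed space. Let $G\le F$ be a real concave function on a nonempty convex subset of that set. Then some continuous affine function minorizes $F$ and majorizes $G$ on their respective domains.*

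Let $\Omega\subset X$ be nonempty, bounded, open and convex. Its *Hilbert metric* [11] is

$$d(x,y)=\frac12\log\frac{\|y-\bar x\|\,\|x-\bar y\|}{\|x-\bar x\|\,\|y-\bar y\|},$$

where $\bar x,\bar y\in\partial\Omega$ and $\bar x,x,y,\bar y$ lie on a line in this order. Every chord of $\Omega$ is a complete geodesic. When $\Omega$ is the Euclidean unit ball, $(\Omega,d)$ is the Klein model of hyperbolic space.

For $0\le\lambda\le1$, let $x\#_\lambda y$ be the point of $[x,y]$ at distance $\lambda d(x,y)$ from $x$.

**Definition 1.** A function $f:\Omega\to(-\infty,\infty]$ is *H-convex* if

$$f(x\#_\lambda y)\le(1-\lambda)f(x)+\lambda f(y)\qquad(x,y\in\Omega,\ 0<\lambda<1).$$

H-convex functions are quasiconvex and form a convex cone. In hyperbolic space they are exactly the geodesically convex functions.

When $0\in\Omega$, we write $q$ for the Minkowski gauge of $\Omega$ and put

$$U(x)=1+q(-x),\qquad V(x)=1-q(x).$$

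Then $0<V\le1\le U$ on $\Omega$, and $d(0,x)=\frac12\log(U(x)/V(x))$. Define

$$\operatorname{Log}x=\frac{2\,d(0,x)}{q(x)+q(-x)}\,x,\qquad \operatorname{Log}0=0.$$

This is a bijection from $\Omega$ onto $X$. If $\operatorname{Exp}$ is its inverse, then $\tau\mapsto\operatorname{Exp}(\tau u)$ is a geodesic of constant speed.

## 3. Sandwich theorems

We begin with two lemmas on the contraction $x\mapsto 0\#_\lambda x$. For $0\le\lambda<1$ and $0<v<u$, consider the Stolarsky mean [14]

$$\mu_\lambda(u,v)=\int_v^u z^{-\lambda}\,dz\Big/\int_v^u z^{-1-\lambda}\,dz,\qquad \mu_\lambda(u,u)=u.$$

Put $N_\lambda(x)=\mu_\lambda(U(x),V(x))$, so that $V\le N_\lambda\le U$.

**Lemma 1.** *Let $0\in\Omega$ and $0\le\lambda<1$. For $x,a,y\in\Omega$ and $0\le\sigma\le1$,*

$$0\#_\lambda x=\frac{\lambda x}{\lambda+(1-\lambda)N_\lambda(x)},\qquad \operatorname{Log}x=\frac{x}{N_0(x)}, \tag{2}$$

$$N_\lambda((1-\sigma)a+\sigma y)\ge(1-\sigma)N_\lambda(a)+\sigma V(y). \tag{3}$$

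*Proof.* The second formula in (2) follows from $N_0=(U-V)/\log(U/V)$. For the first, let $\lambda>0$ and $x\neq0$, omit the argument $x$, and put $W=(1-\lambda)N_\lambda/\lambda$. The derivative of $(W+z)z^{-\lambda}$ is $(1-\lambda)(z-N_\lambda)z^{-1-\lambda}$, whose integral over $[V,U]$ vanishes. Hence

$$\frac{W+U}{W+V}=\Big(\frac UV\Big)^\lambda .$$

The left side equals $U(x')/V(x')$ for $x'=x/(1+W)$. Thus $x'=0\#_\lambda x$.

For (3) we need three properties of $\mu_\lambda$. Write $n=\mu_\lambda(u,v)$ and $\psi(z)=(z-n)z^{-1-\lambda}$, so that $\int_v^u\psi=0$.

* It is positively homogeneous, by a change of variable.
* It is nondecreasing. Let $u'\ge u$, $v'\ge v$ and $u'\ge v'$. If $v'\ge n$, then $\mu_\lambda(u',v')\ge n$. Otherwise $\int_{v'}^{u'}\psi\ge\int_v^u\psi=0$, which gives the same conclusion.
* It satisfies $\mu_\lambda(u+c,v+c)\ge n+c$ for $c\ge0$. Indeed, $\rho(z)=(z/(z+c))^{1+\lambda}$ is nondecreasing, so
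$$\int_v^u(z-n)(z+c)^{-1-\lambda}dz=\int_v^u(\rho(z)-\rho(n))\psi(z)\,dz\ge0 .$$

Now let $b=(1-\sigma)a+\sigma y$. Sublinearity of $q$, applied to this identity and to $-(1-\sigma)a=-b+\sigma y$, gives

$$V(b)\ge(1-\sigma)V(a)+\sigma V(y),\qquad U(b)\ge(1-\sigma)U(a)+\sigma V(y).$$

The three properties yield (3) for $\sigma<1$. For $\sigma=1$ it is the inequality $N_\lambda\ge V$. ∎

**Lemma 2.** *Let $a,y\in\Omega$ and $b\in[a,y]$.*

(i) *For $o\in\Omega$ and $0<\lambda<1$, we have $o\#_\lambda b\in\operatorname{co}\{o,\ o\#_\lambda a,\ y\}$.*

(ii) *For $b'\in\Omega$ and $a'\in[b',y]$, there are $0\le\alpha\le\beta\le1$ with $a'\#_\alpha a=b'\#_\beta b$.*

*Proof.* Write $b=(1-\sigma)a+\sigma y$.

(i) Take $o=0$ and put $D=\lambda+(1-\lambda)N_\lambda$. By (2),

$$0\#_\lambda b=\frac{(1-\sigma)D(a)}{D(b)}\,(0\#_\lambda a)+\frac{\lambda\sigma}{D(b)}\,y.$$

By (3), the two nonnegative coefficients have sum at most one.

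(ii) All five points lie in a plane. The conclusion is preserved under limits of configurations in that plane, by continuity of $\#$ and compactness of the set of pairs $(\alpha,\beta)$. We may therefore assume that $y,a,b'$ form a nondegenerate triangle and that $b,a'$ are not vertices.

The segments $[a',a]$ and $[b',b]$ then meet inside the triangle. Take their intersection as origin, so that $0=a'\#_\alpha a=b'\#_\beta b$ with $0<\alpha,\beta<1$. Then

$$\operatorname{Log}a'=-\frac{\alpha}{1-\alpha}\operatorname{Log}a,\qquad \operatorname{Log}b'=-\frac{\beta}{1-\beta}\operatorname{Log}b.$$

Choose a linear functional $\varphi$ with $\varphi(y)=0$ and $\varphi(a)>0$. We have $\varphi(b)=(1-\sigma)\varphi(a)$, while (3) gives $N_0(b)\ge(1-\sigma)N_0(a)$. Hence $0<\varphi(\operatorname{Log}b)\le\varphi(\operatorname{Log}a)$. The same argument for $a'\in[b',y]$ gives $|\varphi(\operatorname{Log}a')|\le|\varphi(\operatorname{Log}b')|$. Together these inequalities imply $\alpha/(1-\alpha)\le\beta/(1-\beta)$. ∎

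We can now prove the main theorem.

**Theorem 1.** *Let $f,g:\Omega\to(-\infty,\infty]$ be lower semicontinuous and H-convex, with $f\ge-g$. Then $f\ge K\ge -g$ for some quasiaffine $K:\Omega\to\overline{\mathbb R}$.*

*Proof.* Put $h=-g$. It suffices to construct a quasiaffine sandwich $K_P$ on each compact polytope $P\subset\Omega$. Indeed, extend the $K_P$ arbitrarily to $\Omega$ and take a pointwise cluster point as $P$ increases.

Fix $P$. If $f+g\equiv\infty$ on $P$, take a hemispace of $P$ containing $P\cap\{f<\infty\}$ and missing $\{g<\infty\}$. Let $K_P$ be $-\infty$ on it and $\infty$ elsewhere.

Otherwise $f+g$ attains a finite minimum on $P$ at a point $o$. Subtract this nonnegative minimum from $f$, and then add a common constant to $f$ and $h$. We may thus assume that $f\ge h$ on $P$ and $f(o)=h(o)=0$. The sets

$$A_t=\{x\in P\mid f(x)<t\},\qquad B_t=\{x\in P\mid h(x)>t\}$$

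are convex and disjoint. Call a hemispace of $P$ a *$t$-separator* if it contains $A_t$ and misses $B_t$.

*Step 1. If $0<s<t$, every $s$-separator $H$ is contained in a $t$-separator.*

By Proposition 1(i), it suffices to show that $\operatorname{co}(H\cup A_t)$ misses $B_t$. Suppose that $b\in B_t$ lies on $[a,y]$ with $a\in A_t$ and $y\in H$. Put $\lambda=s/t$. H-convexity gives $o\#_\lambda a\in A_s$ and $o\#_\lambda b\in B_s$. The points $o$, $o\#_\lambda a$ and $y$ lie in $H$, so $o\#_\lambda b\in H$ by Lemma 2(i). This is impossible, since $H$ misses $B_s$.

Exchanging $f$ and $g$ and taking complements, we also see that if $s<t<0$, every $t$-separator contains an $s$-separator.

*Step 2. If $s<t$, some $s$-separator is contained in some $t$-separator.*

Let $S$ consist of the points $y\in P$ such that $[y,b']$ meets $A_s$ for some $b'\in B_s$. This set is convex, because

$$S=P\cap\{(1+\tau)a'-\tau b'\mid \tau\ge0,\ a'\in A_s,\ b'\in B_s\}.$$

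We claim that $\operatorname{co}(S\cup A_t)$ misses $B_t$. This is clear if $S$ is empty. Otherwise, a failure of the claim gives $y\in S$, $a\in A_t$, $b\in B_t$, $a'\in A_s$ and $b'\in B_s$ with $b\in[a,y]$ and $a'\in[b',y]$. At the point $z=a'\#_\alpha a=b'\#_\beta b$ of Lemma 2(ii), we would have

$$f(z)<(1-\alpha)s+\alpha t\le(1-\beta)s+\beta t<h(z).$$

Since $f\ge h$ on $P$, the claim follows.

Hence there is a $t$-separator $H\supset S$. By the definition of $S$, the set $\operatorname{co}((P\setminus H)\cup B_s)$ misses $A_s$. Proposition 1(i) now gives an $s$-separator inside $H$.

*Step 3. Passage to all levels.*

Let $T\subset\mathbb R\setminus\{0\}$ be finite and contain numbers of both signs. Apply Step 2 to its largest negative and smallest positive elements, and continue outwards by Step 1. This gives $t$-separators $H_t$ which increase with $t\in T$.

The function $K_T(x)=\min\{t\in T\mid x\in H_t\}$, with $\min\emptyset=\infty$, is quasiaffine. For $t\in T$ it satisfies $K_T\le t$ on $A_t$ and $K_T>t$ on $B_t$. Any pointwise cluster point of $K_T$, as $T$ increases, is the required $K_P$. ∎

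The term $\sigma V(y)$ in (3) has not been needed so far. It allows us to keep different level hyperplanes apart, and so to obtain a regular sandwich.

**Theorem 2.** *Let $f,g:\Omega\to(-\infty,\infty]$ be H-convex, with $f\ge -g$. Suppose that $f+g$ attains a finite minimum at a point where $f$ is continuous. Then $f\ge K\ge -g$ for some locally Lipschitz quasiaffine $K:\Omega\to\mathbb R$.*

*Proof.* Put $h=-g$. As before, assume that the minimizer is $0$ and that $f(0)=h(0)=0$. Let $A_t=\{f<t\}$ and $B_t=\{h>t\}$, now as subsets of $\Omega$.

*Step 1. There is $v\in X^*$ such that*

$$h(x)\le v(\operatorname{Log}x)\le f(x)\qquad(x\in\Omega). \tag{4}$$

We have $|f|\le1$ on a $d$-ball of some radius $2\rho$ about $0$. For $x,y$ in the ball of radius $\rho$, prolonging the geodesic from $x$ through $y$ by length $\rho$ gives $f(y)-f(x)\le2d(x,y)/\rho$. Thus $f$ is Lipschitz near $0$, also in the norm.

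By (2), $\operatorname{Exp}(\varepsilon u)=\varepsilon u+o(\varepsilon)$. Applying (2) with the origin moved to $\operatorname{Exp}(\varepsilon u)$, and using $V\le N_{1/2}\le U$, we also get

$$z_\varepsilon:=\operatorname{Exp}(\varepsilon u)\,\#_{1/2}\operatorname{Exp}(\varepsilon u')=\varepsilon\,\frac{u+u'}2+o(\varepsilon).$$

Consequently $p(u)=\lim_{\varepsilon\downarrow0}f(\operatorname{Exp}(\varepsilon u))/\varepsilon$ is Lipschitz and sublinear, and $p(\operatorname{Log}x)\le f(x)$.

Let $E$ be the cone of pairs $(u,r)\in X\times\mathbb R$ such that $h(\operatorname{Exp}(\varepsilon u))\ge\varepsilon r$ for some $\varepsilon>0$, and hence for all smaller $\varepsilon$. If $(u,r),(u',r')\in E$, then $(\varepsilon^{-1}\operatorname{Log}z_\varepsilon,(r+r')/2)\in E$ for small $\varepsilon$. So the closure of $E$ is convex. Since $h\le f$, it misses the open convex cone $\{(u,r)\mid r>p(u)\}$, which contains $(0,1)$.

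Separating these cones gives $v\in X^*$ with $v\le p$ and $r\le v(u)$ on $E$. This proves (4).

*Step 2. Moving a separating functional.*

Put $M_0=\{v\}$, and for $t>0$ put

$$M_t=\{m\in X^*\mid m\le t\text{ on }A_t,\ m\ge t\text{ on }B_t\}.$$

We claim that for $0\le s<t$ and $m_s\in M_s$, there is $m_t\in M_t$ with

$$m_t\le\max\{m_s+(t-s)q,\ tq\}\quad\text{on }X. \tag{5}$$

Let $\lambda=s/t$, $a\in A_t$ and $b\in B_t$. Then

$$m_s(a)\le s+(t-s)N_\lambda(a),\qquad m_s(b)\ge s+(t-s)N_\lambda(b). \tag{6}$$

For $s>0$, this follows from (2), since $0\#_\lambda a\in A_s$ and $0\#_\lambda b\in B_s$. For $s=0$, it follows from (2) and (4).

Consider the open convex neighbourhood of $0$ given by

$$Q=\{y\in\Omega\mid m_s(y)<s+(t-s)V(y)\}.$$

Suppose that $b=(1-\sigma)a+\sigma y\in B_t$ with $a\in A_t$, $y\in Q$ and $0\le\sigma\le1$. Then $\sigma>0$. By (3) and the first inequality in (6), $m_s(b)<s+(t-s)N_\lambda(b)$, contrary to the second.

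Thus $\operatorname{co}(Q\cup A_t)$ misses $B_t$. Separation and scaling give $m_t\in M_t$ with $m_t\le t$ on $Q$. If $B_t$ is empty, take $m_t=0$. Since $Q$ is exactly the set where the right side of (5) is less than $t$, homogeneity gives (5).

Relation (5) is transitive. It also gives $\|m_t\|\le\|v\|+Lt$ when $s=0$, where $L$ is a constant with $q\le L\|\cdot\|$. Iterate over finite sets of levels, and use the Banach–Alaoglu and Tychonoff theorems. We obtain $m_t\in M_t$ for all $t\ge0$ such that (5) holds for every $s<t$.

*Step 3. The function $K$.*

Define $K_+(x)=\inf\{t\ge0\mid m_t(x)\le t\}$ on $\Omega$. By (5), $m_s(x)\le s$ implies $m_t(x)<t$ for all $t>s$. Hence $K_+$ is quasiaffine and $h\le K_+\le\max\{f,0\}$. Also by (5),

$$K_+(y)\le s+\frac{\max\{m_s(y)-s,0\}}{V(y)}\qquad(s\ge0).$$

Taking $s=0$ shows that $K_+$ is locally bounded and vanishes where $v\le0$. Letting $s\downarrow K_+(x)$ gives

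$$K_+(y)-K_+(x)\le\frac{\|v\|+LK_+(x)}{V(y)}\,\|x-y\|.$$

So $K_+$ is locally Lipschitz.

The same construction for $(g,f,-v)$ gives $K_-\ge0$, which vanishes where $v\ge0$ and satisfies $-f\le K_-\le\max\{g,0\}$. Put $K=K_+-K_-$. By (4), $f\ge0$ where $v\ge0$, and $g\ge0$ where $v\le0$. Therefore $h\le K\le f$.

Finally, $\{K\le t\}$ equals $\{K_+\le t\}$ for $t\ge0$ and $\{K_-\ge-t\}$ for $t<0$. These sets are hemispaces, so $K$ is quasiaffine. ∎

We turn to functions which are only quasiconvex. Here smoothness will control the turning of the hyperplanes.

We use a form of Glaeser's inequality [7]. If $\phi\ge0$ on the open unit ball about $z$, $\phi'$ is $2$-Lipschitz there, and $\phi(z)\le2$, then

$$\|\phi'(z)\|\le3\sqrt{\phi(z)}. \tag{7}$$

Indeed, $0\le\phi(z)-\rho\|\phi'(z)\|+\rho^2$ for $0<\rho\le1$. Divide by $\rho$ and let $\rho\to\sqrt{\phi(z)/2}$.

The *$C^{1,1}$ norm* of $F$ is the maximum of $\sup|F|$, $\sup\|F'\|$ and the Lipschitz constant of $F'$. Products carry the maximum norm.

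**Lemma 3.** *Let $D_r$ be the open ball of radius $r$ about $0$ in a normed space $Y$. Let $F\ge G$ be functions on $D_2\times(-3,3)$ with $C^{1,1}$ norms at most $\eta>0$. Suppose that every $F_t=F(\cdot,t)$ is convex and every $G_t=G(\cdot,t)$ is concave. Then there are continuous affine functions $\ell_t$, $|t|\le2$, such that*

$$G_t\le\ell_t\le F_t,\qquad|\ell_t-\ell_s|\le150\,\eta\,|t-s|\qquad\text{on }D_1.$$

*Proof.* By scaling, let $\eta=1$. Let $\mathcal A_t$ be the set of continuous affine $\ell$ with $\ell\le F_t$ on $D_2$ and $\ell\ge G_t$ on $D_1$. It is nonempty by Proposition 1(ii). It is compact under pointwise convergence, since its members are bounded by $1$ on $D_1$.

Fix $s,t\in[-2,2]$ and $\ell\in\mathcal A_s$, and put $\delta=|t-s|$. For $x\in D_2$, $y\in D_1$ and $r=\|x-y\|$, we claim that

$$\Delta:=(G_t-\ell)(y)-(F_t-\ell)(x)\le49\,\delta r. \tag{8}$$

Put $\phi=F_s-\ell\ge0$ and $\alpha=\sqrt{\phi(y)}$. Then $\alpha^2\le(F_s-G_s)(y)\le2$. Convexity, nonnegativity and (7) give

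$$\phi(y)-\phi(x)\le\min\{\alpha^2,3\alpha r\}.$$

By (7) in the parameter, $\tau\mapsto\sqrt{(F_\tau-G_\tau)(y)}$ is $2$-Lipschitz on $[-2,2]$. Thus $(F_t-G_t)(y)\ge(\alpha-2\delta)_+^2$. Moreover, $F_t-F_s$ is $\delta$-Lipschitz on $D_2$. Adding these estimates gives

$$\Delta\le\delta r+\min\{\alpha^2,3\alpha r\}-(\alpha-2\delta)_+^2.$$

There are three cases.

* If $\alpha\le4\delta$, then $\Delta\le13\delta r$.
* If $\alpha>4\delta$ and $\alpha\ge12r$, then $3\alpha r\le\alpha^2/4\le(\alpha-2\delta)^2$, so $\Delta\le\delta r$.
* If $4\delta<\alpha<12r$, then $\Delta\le\delta r+4\alpha\delta\le49\delta r$.

This proves (8).

The function $z\mapsto\inf_{x\in D_2}\{(F_t-\ell)(x)+49\delta\|z-x\|\}$ is convex and $49\delta$-Lipschitz on $Y$. By (8), it majorizes $G_t-\ell$ on $D_1$. Proposition 1(ii) therefore gives $p\in Y^*$ with $\|p\|\le49\delta$ and

$$\sup_{D_1}(G_t-\ell-p)\le\inf_{D_2}(F_t-\ell-p).$$

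The left side is at most $50\delta$ and the right side is at least $-99\delta$. Choose $k$ between them with $|k|\le99\delta$. Then $\ell+p+k\in\mathcal A_t$, and $|p+k|\le150\delta$ on $D_1$.

Iteration gives the required functions on every finite set of parameters. Compactness of $\prod_t\mathcal A_t$ gives them on $[-2,2]$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $f,g$ be real quasiconvex functions on an open ball $B(x_0,R)\subset X$, with $M$-Lipschitz Fréchet derivatives, where $M>0$. Suppose that $f\ge-g$ and $f'(x_0)\ne0$. Then on the open ball about $x_0$ of radius*

$$c\min\{R,\ \|f'(x_0)\|/M\}$$

*there is a Lipschitz quasiaffine function $K$ with $f\ge K\ge-g$.*

*Proof.* Put $h=-g$, and assume that $x_0=0$ and $f(0)=0$. Let $\varepsilon>0$ be a small absolute constant. All constants implied by $O(\varepsilon)$ below are absolute.

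Put $\kappa=\|f'(0)\|$ and $\rho=\varepsilon\min\{R,\kappa/M\}$. Replace $f$ and $h$ by $f(\rho\,\cdot)/(\kappa\rho)$ and $h(\rho\,\cdot)/(\kappa\rho)$. They are now defined on $B(0,1/\varepsilon)$ and have $\varepsilon$-Lipschitz derivatives, and $w=f'(0)$ has norm one. We construct $K$ on $B(0,1/3)$, which proves the theorem with $c=\varepsilon/3$.

If $f-h\ge\varepsilon$ on $B(0,1)$, take $K=w-\varepsilon/2$. Otherwise $(f-h)(z)<\varepsilon$ for some $z\in B(0,1)$. Since $f-h\ge0$, Taylor's inequality gives $\|(f-h)'(z)\|\le2\varepsilon$. Thus $f-w$ and $h-w$ have $C^{1,1}$ norm $O(\varepsilon)$ on $B(0,10)$.

Choose $e$ with $w(e)=1$ and $\|e\|\le2$. Put $Y=\ker w$, and identify $x+ue$ with $(x,u)\in Y\times\mathbb R$. Then

$$B(0,1/3)\subset D_1\times(-1,1),\qquad D_2\times(-4,4)\subset B(0,10).$$

On the larger cylinder, $f$ and $h$ increase strictly in $u$. For $x\in D_2$ and $|t|<3$, define $G$ and $F$ by

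$$f(x,t+G(x,t))=t,\qquad h(x,t+F(x,t))=t.$$

We have $G_x=-f_x/f_u$ and $\partial_tG=1/f_u-1$, and similarly for $F$. Hence $F$ and $G$ have $C^{1,1}$ norm $O(\varepsilon)$. Convexity of $\{f\le t\}$ and $\{h\ge t\}$ shows that $G$ is concave and $F$ is convex in $x$. The inequality $f\ge h$ gives $F\ge G$.

For small $\varepsilon$, Lemma 3 provides affine $\ell_t$ between $G(\cdot,t)$ and $F(\cdot,t)$ with $|\ell_t|\le\frac12$ and $|\ell_t-\ell_s|\le\frac12|t-s|$ on $D_1$. Thus $t\mapsto t+\ell_t(x)$ is continuous and increases at rate at least $\frac12$. For $(x,u)\in D_1\times(-1,1)$, let $K(x,u)$ be the unique $t\in(-2,2)$ with

$$u=t+\ell_t(x).$$

The slopes of the $\ell_t$ are uniformly bounded, so $K$ is Lipschitz. It is quasiaffine because $\{K\le t\}=\{u\le t+\ell_t(x)\}$. For $t=K(x,u)$ we have $t+G(x,t)\le u\le t+F(x,t)$, which means $f(x,u)\ge t\ge h(x,u)$. ∎

## 4. Applications

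Theorems 1 and 2 give Fenchel duality with quasiaffine dual variables.

**Theorem 4.** *Let $f,g:\Omega\to(-\infty,\infty]$ be H-convex, and suppose that $\alpha=\inf_\Omega(f+g)$ is finite. Assume one of the following:*

(i) *$f$ and $g$ are real-valued and lower semicontinuous;*

(ii) *the infimum is attained at a point where $f$ is continuous.*

*Then*

$$\inf_\Omega(f+g)=\max_K\Big\{\inf_\Omega(f-K)+\inf_\Omega(g+K)\Big\},$$

*where $K$ ranges over the real-valued quasiaffine functions on $\Omega$. In case (ii), a locally Lipschitz $K$ attains the maximum.*

*Proof.* The expression in braces never exceeds $\alpha$. Theorem 1 in case (i), or Theorem 2 in case (ii), gives a real-valued $K$ with $f-\alpha\ge K\ge-g$. For this $K$ the expression is at least $\alpha$. ∎

Each dual term is a one-parameter family of minimizations of a single H-convex function over a hemispace. For example,

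$$\inf_\Omega(g+K)=\inf_{t\in\mathbb R}\Big\{t+\inf_{\{K\le t\}}g\Big\}.$$

Theorem 3 gives a necessary and sufficient local optimality condition for the sum of two smooth quasiconvex functions. The sum need not be quasiconvex, and the minimum may be degenerate.

**Corollary 1.** *Let $f,g$ be quasiconvex with Lipschitz derivatives on a ball about $x_0$, and let $f'(x_0)\ne0$. Then $x_0$ is a local minimizer of $f+g$ if and only if it is a local minimizer of both $f-K$ and $g+K$ for some Lipschitz quasiaffine $K$ defined on a ball about $x_0$.*

*Proof.* Sufficiency follows by addition. For necessity, apply Theorem 3 to $f-f(x_0)$ and $g-g(x_0)$ on a ball where their sum is nonnegative. ∎

The next application and the examples in Section 5 use the following observation.

**(T)** Suppose that $f\ge K\ge h$, that $K$ is monotone along geodesics, and that $f$ and $h$ have the same value and the same derivative $w$ at $o$. If $w(u)\ne0$, then $K-K(o)$ has the sign of $w(u)$ at all later points of the geodesic leaving $o$ with velocity $u$.

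Indeed, the two bounds give this sign near $o$, and monotonicity preserves it.

A *Hadamard manifold* is a complete, simply connected Riemannian manifold of nonpositive sectional curvature.

**Theorem 5.** *For a Hadamard manifold $\mathcal M$ of dimension at least three, the following are equivalent:*

(i) *$\mathcal M$ has constant sectional curvature;*

(ii) *for all geodesically convex $f,g:\mathcal M\to\mathbb R$ with $f\ge-g$, some function which is monotone along every geodesic lies between $f$ and $-g$.*

*Proof.* Under (i), $\mathcal M$ is Euclidean or, after scaling, hyperbolic space. Real-valued geodesically convex functions are continuous, so (ii) follows from Proposition 1(ii) or Theorem 1.

Assume (ii), and let $w$ be a unit tangent vector at a point $o$. Put

$$f=d_{\mathcal M}(\cdot,\exp_o(-w))-1,\qquad g=d_{\mathcal M}(\cdot,\exp_ow)-1.$$

These functions are geodesically convex, and $f\ge-g$ by the triangle inequality. Both $f$ and $-g$ vanish at $o$ and have gradient $w$ there. Let $K$ be given by (ii).

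By (T), the closures of the geodesically convex sets $\{K>0\}$ and $\{K<0\}$ are $\exp_o\{u\mid\langle u,w\rangle\ge0\}$ and $\exp_o\{u\mid\langle u,w\rangle\le0\}$. Their intersection $\exp_o(w^\perp)$ is a geodesically convex smooth hypersurface, and hence is totally geodesic.

Thus every hyperplane in every tangent space is tangent to a totally geodesic hypersurface. By Cartan's theorem on the axiom of planes [5], a connected Riemannian manifold of dimension at least three with this property has constant curvature. ∎

## 5. Discussion

We first compare our results with earlier work on curved spaces. The conjugates in [3, 13] use pairings in tangent spaces, and those in [1, 2, 8] use Busemann functions. In hyperbolic space, neither a nonzero pairing $v(\operatorname{Log}x)$ nor a Busemann function is quasiaffine. Inequality (4) is the usual subgradient optimality condition. The new part of Theorem 2 is the replacement of its middle term by a function whose sublevel and superlevel sets are all convex.

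Bessenyei, Kertész and Lovas [4] give sufficient conditions for a *convex* separator. They also show that convex hulls in $\mathbb H^2\times\mathbb R$ do not behave as they do in a vector space. Our proof of Theorem 1 avoids this difficulty by working with level sets instead of epigraphs.

In the hyperbolic plane, Lemma 2(i) also follows from the theorem of Kohli and Rabin [10] that radial expansion of a convex set about one of its points preserves convexity. The set $S$ in the proof of Theorem 1 is a standard device of abstract convexity [16].

Suzuki and Kuroiwa [15] already observed that convex functions may have a quasiaffine sandwich when they have no affine one. Their theorem concerns the whole space and is not contained in ours. Its sandwich has the form $k\circ w$, with $k$ nondecreasing and $w$ linear, as does every evenly quasiaffine function on the whole space [12]. The first example shows that this form is insufficient in Theorem 1, even after a projective change of coordinates.

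**Example 1.** In the Klein disc, let $f(x,0)=\operatorname{artanh}x$, and let $f(x,y)=\infty$ for $y\neq0$. For $\eta\ge0$, put

$$g_\eta(x,y)=\log\frac{1-x}{\sqrt{1-x^2-y^2}}+\frac{(y+\eta)_+}{\sqrt{1-x^2-y^2}}-\eta.$$

The first term is a Busemann function. The second is the positive part of a function satisfying $\phi''=\phi$ along unit-speed geodesics. So $f$ and $g_\eta$ are lower semicontinuous and H-convex, and $f+g_\eta\ge0$ with equality at the origin.

Let $\eta>0$. Suppose that $f\ge k\circ r\ge-g_\eta$, where $k$ is nondecreasing and $r$ is a ratio of affine functions with denominator positive on the disc. Since $-g_\eta$ has gradient $(1,-1)$ at the origin, we may normalize $r$ to

$$r(x,y)=\frac{x-y}{1+\alpha x+\beta y}.$$

Choose $a=\pm\frac12$ with $a(\alpha+\beta)\ge0$. Then $r(a+y,y)\le r(a,0)$ for $0<y<\frac14$, and hence

$$-g_\eta(a+y,y)\le\operatorname{artanh}a. \tag{9}$$

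For either sign of $a$, however, $-g_0(a+y,y)$ equals $\operatorname{artanh}a$ at $y=0$ and has right derivative $\frac43-\frac2{\sqrt3}>0$ there. Fix a small $y>0$, and then take $\eta>0$ sufficiently small. Inequality (9) fails for both signs, so there is no sandwich of the form $k\circ r$.

The second example shows that each restriction in Theorem 3 is needed.

**Example 2.** Let $\Theta(x,t)$ and $\psi(x)\ge0$ satisfy $\Theta(0,t)=\psi(0)=0$, $|\Theta_{xx}|\le\psi''$ and $|\Theta_t|\le\frac12$. Define $f(x,u)$ and $h(x,u)$, respectively, as the solutions $t$ of

$$u=t+\Theta(x,t)-\psi(x),\qquad u=t+\Theta(x,t)+\psi(x).$$

Then $f$ and $g=-h$ are quasiconvex, $f\ge h$, and $f(0,t)=h(0,t)=t$. By (T), a quasiaffine sandwich on a disc containing $(0,t)$ is greater than $t$ above the line

$$u=t+\Theta_x(0,t)\,x$$

and less than $t$ below it. Therefore no two of these lines can cross in the disc.

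(a) *Hölder derivatives do not suffice.* Near the origin, take $\Theta=xt\log(x^2+t^2)$, with $\Theta(0,0)=0$, and $\psi=2x^2$. Away from the origin,

$$|\Theta_{xx}|=\frac{|xt|}{x^2+t^2}\Big(6-\frac{4x^2}{x^2+t^2}\Big)\le3.$$

The second derivatives of $f$ and $h$ grow at most logarithmically at the origin. So $f,h\in C^{1,\gamma}$ for every $0<\gamma<1$, and $f'(0)=(0,1)$. For small $t>0$, the line $u=t+xt\log t^2$ crosses the line $u=0$ at $x=-1/\log t^2$, which tends to zero with $t$. Hence no disc about the origin admits a quasiaffine sandwich.

(b) *Critical points must be excluded.* For the functions in (a), $f^3$ and $h^3$ are of class $C^2$ and have zero derivative at the origin. The cube root of a quasiaffine sandwich for them would be one for $f$ and $h$. So none exists on any disc about the origin.

(c) *The radius must depend on $\|f'(x_0)\|/M$.* Take

$$\Theta=\frac{x\sin t}{2(1+x^2)},\qquad\psi=\sqrt{1+x^2}-1.$$

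Then $f$ and $h$ are smooth on $\mathbb R^2$, with bounded second derivatives and no critical points. The lines for $t=0$ and $t=\pi/2$ cross at $(-\pi,0)$, so there is no sandwich on the disc of radius $4$ about the origin. By scaling, the radius in Theorem 3 is optimal up to the absolute constant.

## References

[1] G. C. Bento, J. X. Cruz Neto, I. D. L. Melo, Fenchel conjugate via Busemann function on Hadamard manifolds, *Appl. Math. Optim.* 88 (2023), 83.

[2] G. C. Bento, J. X. Cruz Neto, I. D. L. Melo, Busemann-coupling subdifferentials and Fenchel biconjugation on Hadamard manifolds, arXiv:2602.14258.

[3] R. Bergmann, R. Herzog, M. Silva Louzeiro, D. Tenbrinck, J. Vidal-Núñez, Fenchel duality theory and a primal-dual algorithm on Riemannian manifolds, *Found. Comput. Math.* 21 (2021), 1465–1504.

[4] M. Bessenyei, D. Cs. Kertész, R. L. Lovas, A sandwich with segment convexity, arXiv:2009.13400.

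[5] É. Cartan, *Leçons sur la géométrie des espaces de Riemann*, 2nd ed., Gauthier-Villars, 1946.

[6] W. Förg-Rob, K. Nikodem, Zs. Páles, Separation by monotonic functions, *Math. Pannon.* 7 (1996), 191–196.

[7] G. Glaeser, Racine carrée d'une fonction différentiable, *Ann. Inst. Fourier* 13 (1963), 203–210.

[8] H. Hirai, Convex analysis on Hadamard spaces and scaling problems, *Found. Comput. Math.* 24 (2024).

[9] S. Kakutani, Ein Beweis des Satzes von M. Eidelheit über konvexe Mengen, *Proc. Imp. Acad. Tokyo* 13 (1937), 93–94.

[10] D. Kohli, J. M. Rabin, Radial expansion preserves hyperbolic convexity and radial contraction preserves spherical convexity, arXiv:2002.04708.

[11] A. Papadopoulos, M. Troyanov (eds.), *Handbook of Hilbert Geometry*, European Mathematical Society, 2014.

[12] J.-P. Penot, M. Volle, On quasi-convex duality, *Math. Oper. Res.* 15 (1990), 597–625.

[13] M. Silva Louzeiro, R. Bergmann, R. Herzog, Fenchel duality and a separation theorem on Hadamard manifolds, *SIAM J. Optim.* 32 (2022), 854–873.

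[14] K. B. Stolarsky, Generalizations of the logarithmic mean, *Math. Mag.* 48 (1975), 87–92.

[15] S. Suzuki, D. Kuroiwa, Sandwich theorem for quasiconvex functions and its applications, *J. Math. Anal. Appl.* 379 (2011), 649–655.

[16] M. L. J. van de Vel, *Theory of Convex Structures*, North-Holland, 1993.

[17] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
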